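# Tracking Gradients Instead of Models: A Short Proof of the Corrected Convergence Bound for Federated Learning With Dynamic Batch Sizes

Claude

*Autonomous unpublished manuscript*

***Abstract*— Dynamic batch sizes assisted federated learning (DBFL), due to Shi *et al.*, averages the local models every $H$ steps and enlarges the batch geometrically. We give a short, self-contained proof of its convergence bound for smooth losses with independent, unbiased stochastic gradients of bounded variance and second moment. The existing proof rests on a lemma about the distance between the local models and their average. Ours replaces that lemma with one observation: the true gradient and the expected update direction agree at the start of each round, and both move slowly. The original bound appears in two forms, with $H$ dividing the variance term in the theorem statement and multiplying it at the end of the proof. We prove the second form with its original constants and show that the first is false for every $H\ge4$. For runs that use up their sampling budget, we also lower the factor $H$ to $1+\ln H$, which has the optimal order.**

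***Index Terms*— Federated learning, local SGD, dynamic batch sizes, non-convex optimization.**

## I. Introduction

Federated learning (FL) on edge devices spends its time on communication and on local computing. Local stochastic gradient descent (SGD) saves communication by taking several steps between model averages [2]. Shi *et al.* [1] combine it with geometrically growing batches, which suit parallel hardware. Their main result, [1, Theorem 1], bounds the average squared gradient of the resulting DBFL algorithm in terms of the sampling budget.

The proof in [1] imports its central inequality from Yu, Yang, and Zhu [3]. Written out in full, it bounds the distance from each local model to the averaged model, converts that distance into a gradient error, and inserts the error into a descent inequality. It then relates the number of iterations to the budget through Bernoulli's inequality. We show that the distance estimate, the conversion, and Bernoulli's inequality can all be dropped.

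The statement itself needs one correction. The number $H$ of local steps is in the denominator of the variance term in [1, eq. (7)]. It is in the numerator in [1, eq. (37)], which concludes the proof and is used to derive the convergence rate. The first form appears to be a misprint, and we show that it is false. We therefore take [1, eq. (37)] as the theorem.

Under the smoothness and moment assumptions of [1], with independent sampling across devices, our contributions are the following.

- We prove [1, eq. (37)] with the same constants, for every learning rate $\gamma\le1/L$. The proof has no auxiliary lemma and uses only three textbook facts.
- We prove that the same bound holds, for runs of at least two iterations, under the loop test printed in [1, Alg. 1]. That test can stop one round earlier than the proof in [1] assumes.
- For runs that use up their budget, we show that the best factor in the variance term has order $\ln H$. Our lower bound refutes the printed factor $1/H$ for every $H\ge4$, under either stopping convention.

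Section II lists the textbook facts. Section III states the algorithm and the theorem, whose complete proof is Appendix A. Section IV examines the dependence on $H$. Section V compares the proof with earlier work, and Section VI concludes.

## II. Preliminaries

First, $\|X\|_{\rm rms}=(\mathbb E\|X\|^2)^{1/2}$ is a norm on square-integrable random vectors, so it satisfies the triangle inequality.

Second, if $\nabla f$ is $L$-Lipschitz, integration along a segment gives

$$
f(\mathbf y)\le f(\mathbf x)+\langle\nabla f(\mathbf x),\mathbf y-\mathbf x\rangle+\frac L2\|\mathbf y-\mathbf x\|^2. \tag{1}
$$

Third, variances of independent vectors add. Thus, if $\overline X$ is the average of $K$ independent vectors, each of variance at most $V$, then

$$
\mathbb E\|\overline X\|^2\le\|\mathbb E\overline X\|^2+V/K. \tag{2}
$$

## III. Federated Learning With Growing Batches

### A. The DBFL Algorithm

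There are $K$ devices with losses $f_i:\mathbb R^d\to\mathbb R$. The objective $f=\frac1K\sum_i f_i$ has minimum value $f^*$. Fix a learning rate $\gamma>0$, an incremental factor $\beta>1$, and positive integers $B_0$ and $H$.

A run consists of $M$ rounds of $H$ iterations, indexed by $t=0,\dots,T-1$ with $T=MH$. Round $\tau=0,1,\dots$ uses the batch size $B_\tau=\lfloor\beta^\tau B_0\rfloor$. We write $b_t=B_{\lfloor t/H\rfloor}$ for the batch size at iteration $t$.

All devices start at $\mathbf w^0$. At iteration $t$, device $i$ computes a stochastic gradient $\mathbf g_i^t$ at $\mathbf w_i^t$ from a fresh batch of size $b_t$ and sets $\mathbf w_i^{t+1}=\mathbf w_i^t-\gamma\mathbf g_i^t$. At the end of a round, every local model is replaced by the average of the local models. This leaves the average $\overline{\mathbf w}^t=\frac1K\sum_i\mathbf w_i^t$ unchanged, so for every $t$,

$$
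\overline{\mathbf w}^{t+1}=\overline{\mathbf w}^t-\gamma\mathbf g^t,\qquad \mathbf g^t=\frac1K\sum_{i=1}^K\mathbf g_i^t. \tag{3}
$$

Given the past, the devices sample independently. This is explicit in [3], whose inequality is the one used in [1].

Let $E$ be the sampling budget of a device. As in [1, Appendix A], the run uses up this budget:

$$
E\le\sum_{t=0}^{T-1}b_t=H\sum_{\tau=0}^{M-1}B_\tau. \tag{4}
$$

### B. Convergence Analysis

*Assumption 1 (Smoothness):* Each $f_i$ is differentiable, and $\nabla f_i$ is $L$-Lipschitz.

*Assumption 2 (Moments):* For every $i$ and $\mathbf w$, a stochastic gradient $\mathbf g$ of $f_i$ at $\mathbf w$ with batch size $B$ satisfies

$$
\mathbb E\mathbf g=\nabla f_i(\mathbf w),\qquad \mathbb E\|\mathbf g-\nabla f_i(\mathbf w)\|^2\le\frac{\sigma^2}{B},\qquad \mathbb E\|\mathbf g\|^2\le\delta^2 .
$$

We use the notation

$$
G_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\overline{\mathbf w}^t)\|^2,\qquad \Delta=f(\mathbf w^0)-f^*,\qquad \Lambda=\log_\beta\frac{E(\beta-1)}{B_0}.
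$$

Throughout, $\Lambda>0$, as the bound in [1] implicitly requires. For $c\ge0$, let

$$
R(c)=\frac{2\Delta}{\gamma\Lambda}+4\gamma^2H^2\delta^2L^2+c\cdot\frac{2L\gamma\sigma^2}{\Lambda KB_0}\cdot\frac{\beta}{\beta-1}. \tag{5}
$$

In this notation, [1, eq. (37)] reads $G_T\le R(H)$, and [1, eq. (7)] reads $G_T\le R(1/H)$.

*Theorem 1:* Suppose that Assumptions 1 and 2 and the budget condition (4) hold, and that $0<\gamma\le1/L$. Then

$$
G_T\le R(H)=\frac{2\Delta}{\gamma\Lambda}+4\gamma^2H^2\delta^2L^2+\frac{2L\gamma\sigma^2H}{\Lambda KB_0}\cdot\frac{\beta}{\beta-1}. \tag{6}
$$

*Proof:* See Appendix A. ■

For fixed $\beta$ and $B_0$, this recovers the $O(1/\sqrt{K\log E})$ rate of [1].

*Corollary 1:* Under Assumptions 1 and 2 and condition (4), let $\gamma=\sqrt K/(L\sqrt\Lambda)$ and $H\le\Lambda^{1/4}K^{-3/4}$. Then

$$
G_T\le\frac{2L\Delta+4\delta^2}{\sqrt{K\Lambda}}+\frac{2\sigma^2}{B_0(K\Lambda)^{5/4}}\cdot\frac{\beta}{\beta-1}.
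$$

*Proof:* Since $H\ge1$, we have $\Lambda\ge K^3$, and so $\gamma\le1/L$. Substitute into (6). ■

The loop test printed in [1, Alg. 1] starts a round only if that round fits within the budget. Read literally, it guarantees

$$
E<H\sum_{\tau=0}^{M}B_\tau \tag{7}
$$

in place of (4). The proof in [1] does not cover this case, but the bound remains true. As in the original statement, we take $T>1$.

*Proposition 1:* For $T\ge2$, Theorem 1 holds with (4) replaced by (7).

*Proof:* See Appendix B. ■

## IV. Dependence on the Number of Local Steps

The results of this section are not needed for Theorem 1. They determine how far its factor $H$ can be reduced.

### A. Sharper Upper Bounds

*Corollary 2:* Under the hypotheses of Theorem 1, $G_T\le R(1+\ln H)$. If also $\gamma LKH^2\ge3/8$, then $G_T\le R(0)$.

*Proof:* See Appendix C. ■

Under these hypotheses, the printed inequality $G_T\le R(1/H)$ is therefore true when $H=1$ or $\gamma LKH^2\ge3/8$. It can fail for small learning rates, as we show next.

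### B. A Matching Lower Bound

*Proposition 2:* Fix $K\ge1$ and $H\ge2$. Suppose that $G_T\le R(c)$ for every instance with these values of $K$ and $H$ that satisfies Assumptions 1 and 2, has $\gamma<1/L$, and has equality in (4). Then

$$
c\ge\tfrac14\ln(H\ln2).
$$

In particular, [1, eq. (7)] is false for every $K\ge1$ and $H\ge4$.

*Proof:* Take $d=1$ and give every device the Huber loss

$$
f_i(w)=\begin{cases}w^2/2,&|w|\le1,\\ |w|-1/2,&|w|>1.\end{cases}
$$

Let the loss of a sample be $f_i(w)+\xi w$, where the $\xi$ are independent uniform signs. The assumptions hold with $L=\sigma=1$ and $\delta=2$. Start at $w^0=0$, so that $\Delta=0$, and choose

$$
0<\gamma<1,\qquad B_0=1,\qquad\beta=2^{1/M},\qquad E=MH.
$$

Then $B_\tau=1$ for all $\tau<M$. The budget is exhausted exactly after $M$ rounds, so both stopping conventions give the same run. Also $\Lambda>0$, because $E(\beta-1)\ge H\ln2>1$.

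A local step sends $w\in[-1,1]$ to $(1-\gamma)w-\gamma\xi\in[-1,1]$, and averaging preserves this interval. All models thus stay where $f_i'(w)=w$, and

$$
\mathbb E(\overline w^{t+1})^2=(1-\gamma)^2\,\mathbb E(\overline w^t)^2+\gamma^2/K .
$$

This recursion does not depend on $M$ and converges to $\gamma/(K(2-\gamma))$. Hence $G_T$ has the same limit as $M\to\infty$. Meanwhile,

$$
\Lambda\,\frac{\beta-1}{\beta}=\ln\bigl(HM(\beta-1)\bigr)\,\frac{\beta-1}{\beta\ln\beta}\longrightarrow\ln(H\ln2).
$$

Passing to the limit in $G_T\le R(c)$ gives

$$
\frac{\gamma}{K(2-\gamma)}\le16\gamma^2H^2+\frac{2c\gamma}{K\ln(H\ln2)}.
$$

Divide by $\gamma$ and let $\gamma\to0$ to obtain the bound on $c$. For $H\ge4$ we have $H\ln2>e$, so $c>1/4\ge1/H$. ■

## V. Related Works

Stich [4] analyzed local SGD on strongly convex objectives through the averaged model and a bound on its distance from the local models. Yu, Yang, and Zhu [3] carried out this program for non-convex objectives. Their proof, followed by the batch size calculation in [1], is the closest earlier work and the simplest earlier proof of (6) known to us. Later analyses under other assumptions also pass through the distance between models [5], [6].

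Several parts of our argument are borrowed. The idea that bounded steps and periodic averaging limit the error comes from [3], [4], and our estimate (8) is a counterpart of their lemmas for gradients. The descent calculation (9) is the one in [3], and it is also the standard calculation for biased SGD [7]. Summing the reciprocal batch sizes as a geometric series is done in [1], and for a single machine in [8]. Yu and Jin [9] used geometrically growing batches under a sampling budget in parallel SGD.

The simplification comes from applying the triangle inequality to the two gradients along their own trajectories. No local model is compared with the averaged model inside a round, and no trajectory is written as a sum of stochastic gradients. The iteration count is also simpler, because we compare the batch sizes with a schedule that grows at every iteration. Table I lists the differences.

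**TABLE I. Steps in the Two Proofs of (6)**

| Step | Proof in [1] with [3] | Appendix A |
|---|---|---|
| Distance between models | A separate lemma, with two unrolled trajectories and three uses of Cauchy–Schwarz | Not needed |
| Gradient error | A fourth use of Cauchy–Schwarz, smoothness, and the lemma | Smoothness and the triangle inequality |
| Descent and telescoping | Standard | The same |
| Iteration count | A geometric sum over rounds, then Bernoulli's inequality | A geometric sum |

## VI. Conclusion

For smooth losses and independent, unbiased gradients with bounded variance and second moment, the DBFL bound follows from the triangle inequality, one descent calculation, and two geometric sums. The valid form of the bound is the one reached in the appendix of [1]. For runs that use up their budget, its factor $H$ can be lowered to $1+\ln H$, and no factor of smaller order is possible.

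## Appendix

### A. Proof of Theorem 1

Consider the true gradient and the expected update direction,

$$
\mathbf u^t=\nabla f(\overline{\mathbf w}^t),\qquad \mathbf v^t=\frac1K\sum_{i=1}^K\nabla f_i(\mathbf w_i^t).
$$

They are equal at the start of every round. In the norm $\|\cdot\|_{\rm rms}$, a local step moves each local model, and hence their average, by at most $\gamma\delta$. Since $\nabla f$ and all $\nabla f_i$ are $L$-Lipschitz, it moves each of $\mathbf u$ and $\mathbf v$ by at most $L\gamma\delta$. Therefore

$$
\|\mathbf u^t-\mathbf v^t\|_{\rm rms}\le2L\gamma\delta\,(t\bmod H)\le2L\gamma\delta H. \tag{8}
$$

Given the past, $\mathbf u^t$ is fixed and $\mathbf g^t$ has mean $\mathbf v^t$. Apply (1) to the step (3), then (2) conditionally on the past, and then $L\gamma\le1$:

$$
\begin{aligned}
\frac2\gamma\,\mathbb E\bigl[f(\overline{\mathbf w}^{t+1})-f(\overline{\mathbf w}^t)\bigr]
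&\le\mathbb E\bigl[L\gamma\|\mathbf g^t\|^2-2\langle\mathbf u^t,\mathbf g^t\rangle\bigr]\\
&\le\mathbb E\bigl[L\gamma\|\mathbf v^t\|^2-2\langle\mathbf u^t,\mathbf v^t\rangle\bigr]+\frac{L\gamma\sigma^2}{Kb_t}\\
&\le\mathbb E\|\mathbf u^t-\mathbf v^t\|^2-\mathbb E\|\mathbf u^t\|^2+\frac{L\gamma\sigma^2}{Kb_t}.
\end{aligned} \tag{9}
$$

Averaging over $t$ and using (8) and $f\ge f^*$ gives

$$
G_T\le\frac{2\Delta}{\gamma T}+4\gamma^2H^2\delta^2L^2+\frac{L\gamma\sigma^2}{KT}\sum_{t=0}^{T-1}\frac1{b_t}. \tag{10}
$$

Finally, $\frac12B_0\beta^{\lfloor t/H\rfloor}\le b_t\le B_0\beta^t$, because $\lfloor x\rfloor\ge x/2$ for $x\ge1$. Summing the two geometric series yields

$$
\sum_{t=0}^{T-1}\frac1{b_t}\le\frac{2H}{B_0}\cdot\frac{\beta}{\beta-1},\qquad \sum_{t=0}^{T-1}b_t\le\frac{B_0\beta^T}{\beta-1}. \tag{11}
$$

By (4), the second inequality gives $T\ge\Lambda$. Substituting this and the first inequality into (10) proves (6). ■

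### B. Proof of Proposition 1

Assumption 2 implies $\|\nabla f\|\le\delta$ everywhere. If $L\gamma H\ge1/2$, the middle term of (6) is at least $\delta^2$, and we are done. Assume now that $L\gamma H<1/2$.

Put $y=\beta^M\ge\beta$. By (7) and the inequality $H\sinh x\le\sinh(Hx)$ for $x=\ln y\ge0$,

$$
\beta^\Lambda<H(\beta y-1)\le\beta H(y-y^{-1})\le\beta(y^H-y^{-H})<\beta^{T+1}.
$$

Hence $\Lambda<T+1\le3T/2$. We recover the factor $3/2$ from (9). Note that (8), (9), and (11) do not use the budget condition.

Omit the index $t$ and put $\mathbf e=\mathbf v-\mathbf u$. We claim that

$$
2\langle\mathbf u,\mathbf v\rangle-L\gamma\|\mathbf v\|^2\ge\tfrac32\|\mathbf u\|^2-\tfrac52\|\mathbf e\|^2. \tag{12}
$$

For $H=1$, this holds because $\mathbf e=0$ and $L\gamma<1/2$. For $H\ge2$, it follows from $L\gamma<1/4$ and the identity

$$
2\langle\mathbf u,\mathbf v\rangle-\tfrac14\|\mathbf v\|^2=\tfrac32\|\mathbf u\|^2-\tfrac52\|\mathbf e\|^2+\tfrac14\|\mathbf u+3\mathbf e\|^2 .
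$$

The mean of $(t\bmod H)^2$ over a round is at most $H^2/3$, so (8) gives

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\mathbf u^t-\mathbf v^t\|^2\le\frac43\gamma^2H^2\delta^2L^2. \tag{13}
$$

Insert (12) into the second line of (9), average over $t$, and use (13):

$$
G_T\le\frac{2}{3T}\left(\frac{2\Delta}{\gamma}+\frac{L\gamma\sigma^2}{K}\sum_{t=0}^{T-1}\frac1{b_t}\right)+\frac{20}{9}\gamma^2H^2\delta^2L^2 .
$$

Since $2/(3T)\le1/\Lambda$ and $20/9<4$, the first inequality in (11) gives (6). ■

### C. Proof of Corollary 2

Condition (4) gives $E\le HB_0\beta^M/(\beta-1)$, that is, $\Lambda\le M+\ln H/\ln\beta$. The sum $S=\sum_{\tau=0}^{M-1}\beta^{-\tau}$ is at most $M$ and at most $\beta/(\beta-1)$. Using $\ln\beta\ge(\beta-1)/\beta$, we obtain

$$
\frac\Lambda T\sum_{t=0}^{T-1}\frac1{b_t}\le\frac{2\Lambda S}{B_0M}\le\frac2{B_0}\left(S+\frac{\ln H}{\ln\beta}\right)\le\frac{2(1+\ln H)}{B_0}\cdot\frac{\beta}{\beta-1}.
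$$

Together with (10) and $T\ge\Lambda$, this proves $G_T\le R(1+\ln H)$.

For the second claim, a variance is at most the corresponding second moment, so (9) also holds with $\delta^2$ in place of $\sigma^2/b_t$. Averaging over $t$ and using (13) gives

$$
G_T\le\frac{2\Delta}{\gamma\Lambda}+\frac43\gamma^2H^2\delta^2L^2+\frac{L\gamma\delta^2}{K}.
$$

If $\gamma LKH^2\ge3/8$, the last term is at most $\frac83\gamma^2H^2\delta^2L^2$. Hence $G_T\le R(0)$. ■
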